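# A benefit-to-cost rule for regular networks of fluctuating degree

Claude

*Autonomous unpublished manuscript*

## Abstract

On a large static network in which everyone has $k$ neighbors, weak selection favors cooperation when $b/c>k$ under death-birth updating, and never under birth-death updating. But the density of contacts rises and falls over time, and this spatial burstiness has been reported to work against cooperation. Here, we determine how much it can help. We study donation games with accumulated payoffs on unweighted regular networks, which switch exogenously in continuous time and need not be individually connected. For any finite set of permitted degrees with minimum $k\geqslant2$, the optimal death-birth threshold, over all population sizes, networks and switching patterns, is $1+\Theta(k/\Lambda)$, where $\Lambda$ counts the scales among those degrees. The same rule holds under birth-death updating when $\Lambda$ is large. If the degree is constant and the networks share a transitive symmetry group, birth-death updating can still favor cooperation for large $k$, and the optimal threshold has order $k^2/\ln k$. Network transitions can therefore promote cooperation even when no individual ever has more contacts than another.

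## 1 Introduction

Population structure lets cooperators direct their help toward one another, but it also makes them compete with one another. The balance is best understood on regular networks, where each individual has $k$ neighbors. Under death-birth updating, weak selection in a large population favors paying a cost $c$ to provide a benefit $b$ when $b/c>k$ [1–3]. Under birth-death updating, local competition cancels the benefit, and cooperation is never favored [1,2,4,5].

Social networks, however, do not stay fixed. Su, McAvoy and Plotkin [6] derived a selection condition for networks that switch independently of behavior. They showed that switching can rescue cooperation when dense and sparse communities exchange roles. They also examined *spatial burstiness*, in which the whole population alternates between sparse and dense networks. In their numerical examples it raised the threshold for cooperation, in line with simulations of random rewiring [7].

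Many known ways to lower the threshold rely on differences among individuals. Static weighted networks with unequal weighted degrees can have birth-death thresholds arbitrarily close to one [8]. Other work varies only the interaction network [9] or only the learning network [10], and it traces the gains to the timing of hubs and to unequal access to information. These results leave a basic question unanswered. If all individuals have the same number of neighbors at every moment, how far can changes over time lower the threshold?

In this paper, we answer that question for accumulated payoffs, weak selection and continuous-time switching. Under death-birth updating, the optimal threshold exceeds one by the smallest degree divided by the number of degree scales, up to constant factors. The same is true under birth-death updating when there are enough scales. Our optimal examples use brief bursts of dense, possibly disconnected networks, but a strong effect also occurs on connected ring lattices. We conclude with symmetric populations of large constant degree, where switching alone breaks the birth-death cancellation.

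## 2 Results

### 2.1 Model overview

The population has $N$ individuals. Its structure follows a finite, irreducible Markov chain in continuous time, with generator $R$ and stationary distribution $\upsilon$. Each state carries a simple, undirected, unweighted network in which all nodes have the same degree $d\geqslant2$. The degree may depend on the state, and several states may carry the same network. We require only that the union of the networks be connected. We call this a *dynamic regular network*.

Let $P=(p_{ij})$ be the current adjacency matrix divided by $d$, and let $A=I-P$. With $x_i=1$ for a cooperator and $x_i=0$ for a defector, accumulated payoffs are $u=d(-cx+bPx)$. Fecundity is $F_i=1+\delta u_i$, where $\delta\ll1$.

Updates occur at total rate $N$. Under death-birth updating, a uniformly chosen individual copies a neighbor selected in proportion to fecundity. Under birth-death updating, an individual selected from the population in proportion to fecundity passes its type to a uniformly chosen neighbor. We treat the rules together by setting

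$$n=2\ \text{ for death-birth},\qquad n=1\ \text{ for birth-death}.$$

Observed at update times, this is the model of [6] with transition matrix $Q=(I-R/N)^{-1}$. By *fast switching* we mean the limit in which the network is drawn afresh from $\upsilon$ before each update.

### 2.2 Selection condition on regular networks

A mutant arises at a uniformly chosen node, with the network drawn from $\upsilon$. For a vector $v$ on the current network, define

$$\mathrm{Cost}(v)=d\,\langle v,(I-P^n)v\rangle,\qquad \mathrm{Ben}(v)=d\,\langle Pv,(I-P^n)v\rangle .$$

Let $\mathcal C$ and $\mathcal B$ be the expected time integrals of $\mathrm{Cost}(x_t)$ and $\mathrm{Ben}(x_t)$ under neutral drift. The fixation probabilities of a cooperator and a defector satisfy

$$\rho_C-\rho_D=\frac{2\delta}{N}\,(b\mathcal B-c\,\mathcal C)+O(\delta^2).\tag{1}$$

The critical ratio is $(b/c)^*=\mathcal C/\mathcal B$ when $\mathcal B>0$. Otherwise we set $(b/c)^*=\infty$.

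### 2.3 A rule for networks of fluctuating degree

Fix a set of permitted degrees $\mathcal D=\{k=d_1<\dots<d_L\}$, with $k\geqslant 2$. Let $(b/c)^*_{\mathcal D}$ be the infimum of $(b/c)^*$ over all dynamic regular networks, of any size, with degrees in $\mathcal D$. We measure the number of scales in $\mathcal D$ by

$$\Lambda=1+\sum_{i=1}^{L-1}\left(1-\frac{d_i}{d_{i+1}}\right).$$

Widely separated degrees give $\Lambda\approx L$. Permitting every degree from $k$ to $K$ gives $\Lambda\approx1+\ln(K/k)$.

Our first result limits what any pattern of transitions can achieve. It uses $\kappa=k-4+(3+2\ln k)/k$, which satisfies $\kappa\geqslant\max\{k-4,\ k/11\}$.

**Proposition 1.** Every dynamic regular network with degrees in $\mathcal D$ satisfies

$$\left(\frac bc\right)^*\geqslant1+\frac{\kappa}{n\Lambda}\,\max\left\{\frac1{n+1},\ \left(1+(\kappa/\Lambda)^{1/3}\right)^{-3}\right\}.\tag{2}$$

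The same quantity $\Lambda$ governs what can be attained.

**Proposition 2.** *(i)* Suppose that $L\geqslant2$, that $d_2$ is even, and that $d_i$ divides $d_{i+1}$ for $2\leqslant i<L$. Whenever the denominator is positive,

$$\left(\frac bc\right)^*_{\mathcal D}\leqslant1+\frac{k-n+1+2n/d_2}{n\Lambda-1-3n/d_2}.\tag{3}$$

*(ii)* For arbitrary $\mathcal D$, we have $(b/c)^*_{\mathcal D}\leqslant1+28k/\Lambda$ under death-birth updating. The same holds under birth-death updating if $\Lambda\geqslant28$.

**Corollary 1.** Under death-birth updating, and under birth-death updating with $\Lambda\geqslant28$,

$$1+\frac{k}{66\Lambda}\leqslant\left(\frac bc\right)^*_{\mathcal D}\leqslant1+\frac{28k}{\Lambda}.$$

For degree sets as in Proposition 2(i), if $k\to\infty$ and $\Lambda/k\to\infty$, then the constant is exact:

$$\left(\frac bc\right)^*_{\mathcal D}=1+(1+o(1))\,\frac{k}{n\Lambda}.$$

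A few networks already have a large effect. Every static regular network of degree at least $10$ has a death-birth threshold above $10$, and none favors cooperation under birth-death updating. With $\mathcal D=\{10,100\}$, Equation 3 gives thresholds below $4.3$ and $12.6$, respectively. Adding a network of degree $1{,}000$ brings them below $3$ and $6.7$.

### 2.4 How bursts of density facilitate cooperation

In the networks behind Equation 3, the population spends most of its time in separate, sparsely connected groups. Drift makes each group uniform. Cooperators lose comparatively little in this phase, because each has only $k$ partners.

Occasionally a brief burst connects each individual to its whole group and to one outsider. The payoff difference across such a link is then about $(b-c)d$, where $d$ is the high degree. Selection is thus strong between groups and weak within them.

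Repeated bursts make unions of groups uniform, and rarer, denser bursts then set these unions against each other. Type changes at a higher level are less frequent, but the payoffs at stake are proportionally larger. Each scale therefore adds about the same amount to $\mathcal B$, while $\mathcal C-\mathcal B$ stays nearly fixed.

This mechanism is related to alternating viscosity [11], and its separation of timescales is familiar from multilevel selection [12]. Here, groups never reproduce as units, and the same local rule operates at all times.

### 2.5 Ring lattices

The effect does not require groups. Place the individuals on a circle, and join each to the nearest $r$ individuals on either side. Each such lattice is connected and has degree $2r$.

**Proposition 3.** Fix $1<\alpha<2$ and an integer $r_0\geqslant1$. Consider fast switching among these lattices, with $\upsilon(r)\propto r^{-1-\alpha}$ for $r_0\leqslant r\leqslant r_1$. Then

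$$\lim_{r_1\to\infty}\lim_{N\to\infty}\left(\frac bc\right)^*=\begin{cases}\dfrac{2^{\alpha+2}(\alpha+2)}{3^{\alpha+2}-3-4(\alpha+1)(\alpha+2)}&\text{death-birth},\\[3ex]\dfrac{\alpha+1}{2^\alpha-\alpha-1}&\text{birth-death}.\end{cases}\tag{4}$$

These limits do not depend on the smallest degree, $2r_0$. As $\alpha\to2$, they approach $32/15$ and $3$.

### 2.6 Networks of constant degree

When the degree never changes, one might expect the birth-death cancellation to survive. It can fail even in highly symmetric populations. We call a dynamic network *homogeneous* if a single group of permutations, acting transitively on the nodes, preserves every one of its networks.

**Proposition 4.** *(i)* Under birth-death updating, every homogeneous dynamic network of constant degree $k\geqslant4$ satisfies

$$\left(\frac bc\right)^*\geqslant\frac{k^2}{2+\ln k}-k.$$

*(ii)* As $k\to\infty$, there are homogeneous dynamic networks of constant degree $k$ with

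$$\left(\frac bc\right)^*=\begin{cases}(4+o(1))\,k^2/\ln k&\text{birth-death},\\ k-\left(\tfrac34+o(1)\right)\ln k&\text{death-birth}.\end{cases}$$

The optimal birth-death threshold in this class is therefore determined within a factor of $4+o(1)$. The same networks also beat the static rule $b/c>k$, by a margin that grows with $k$.

## 3 Discussion

Spatial burstiness need not harm cooperation. This does not conflict with the examples of [6], which divide edges at random between two networks and spend equal time in each. In our examples, dense networks are rare, and they mostly join individuals whom sparser networks have already made alike. Fast switching also differs from evolution on the time-averaged network, which is isothermal and never favors cooperation under birth-death updating [5].

Proposition 1 shows that the gains accumulate slowly. Since $\Lambda\leqslant\min\{L,\,1+\ln(d_L/k)\}$, two degrees can improve on $k$ only by a bounded factor. A threshold that stays bounded as $k$ grows requires a largest degree exponential in $k$. The gains also depend on payoffs being accumulated. With averaged payoffs, the threshold is at least of order $k$ (Remark 1). Proposition 4 is unaffected by that choice.

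Several questions remain open. Our lower bounds cover continuous-time switching and its limits, and we have not proved them for every discrete matrix $Q$. We do not know whether Proposition 4(i) holds without homogeneity, or whether the death-birth margin of order $\ln k$ is optimal at constant degree.

## 4 Methods

### 4.1 Analysis of weak selection

We use the perturbation argument of [6,13], which simplifies because $P$ is symmetric. The number of cooperators has drift $\sum_i[(P(Fx))_i/(PF)_i-x_i]$ under death-birth updating, where $Fx$ is the entrywise product. Under birth-death updating its drift is $N\langle F,Ax\rangle/\sum_jF_j$. Both expressions vanish in monomorphic states and equal

$$\delta\langle u,(I-P^n)x\rangle+O(\delta^2)=\delta\,[\,b\,\mathrm{Ben}(x)-c\,\mathrm{Cost}(x)\,]+O(\delta^2).$$

The expected time integral of the drift is $N\rho_C-1$, and occupation times of transient states are smooth in $\delta$. Both forms are unchanged by $x\mapsto\mathbf 1-x$, so Equation 1 follows. Occupation times are also continuous in $Q$. Hence values of $\mathcal B$ and $\mathcal C$ under fast switching are limits of values at finite switching rates.

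From now on $\delta=0$, so that $i$ copies $j$ at rate $p_{ij}$ under either rule. Put $\mathcal E(v)=\langle v,Av\rangle$ and $\mathrm{Gap}=\mathrm{Cost}-\mathrm{Ben}$. The spectrum of $P$ lies in $[-1,1]$, so

$$|\mathrm{Ben}|\leqslant\mathrm{Cost}\leqslant nd\,\mathcal E,\qquad 0\leqslant\mathrm{Gap}(v)=d\langle Av,(I-P^n)v\rangle\leqslant nd\|Av\|^2.\tag{5}$$

Call an update that changes a type a *flip*. Flips in each direction occur at rate $\mathcal E(x)$. The number of mutants, observed at flips, is thus a simple symmetric random walk. The total number of flips has a law depending only on $N$, with mean $N-1$. Moreover,

$$\mathcal B=\mathbb E\sum_{\text{flips}}\frac{\mathrm{Ben}(x)}{2\mathcal E(x)},\qquad \mathcal C=\mathbb E\sum_{\text{flips}}\frac{\mathrm{Cost}(x)}{2\mathcal E(x)},\tag{6}$$

where $x$ and the network are taken just before the flip. The summands are bounded, by Equation 5.

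Conditioned on the path of networks, the matrix $X=\mathbb E[xx^{\mathsf T}]$ satisfies

$$\dot X=-AX-XA+\operatorname{diag}(f),\qquad f_i=\sum_jp_{ij}\,\mathbb E(x_i-x_j)^2\geqslant0.\tag{7}$$

Off the diagonal, this holds because individuals update one at a time. On the diagonal, it follows from $x_j^2-x_i^2=2x_i(x_j-x_i)+(x_j-x_i)^2$.

We will need the known values [3,5] for a static, connected, $k$-regular network on $M$ nodes, with a single mutant at any node:

$$\mathcal C-\mathcal B=\tfrac12(k-n+1)M,\qquad \mathcal B=\tfrac12\left[(n-1)M-nk\right].\tag{8}$$

To recover them, multiply Equation 7 by $I-P^n$, whose diagonal entries equal $1-(n-1)/k$. Taking the trace and integrating, with $\int\sum_if_i\,dt=M-1$, gives the first formula. Its case $n=1$ and the identity $I-P^2=2A-A^2$ give $\mathcal C=k(M-n)/2$, and hence the second.

### 4.2 Nested groups

*Proof of Proposition 2.* Take even numbers $M_1<\dots<M_L=N$, each dividing the next, with $d_i\leqslant M_{i-1}$ for $i\geqslant2$. Partition the nodes into nested groups, those of level $i$ having size $M_i$.

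Network $1$ is a connected $k$-regular graph on each level-$1$ group. For $i\geqslant2$, network $i$ consists of a $(d_i-1)$-regular graph on each level-$(i-1)$ group, together with a perfect matching. To form the matching, order the subgroups of each level-$i$ group cyclically, and match the second half of each subgroup to the first half of the next. The union of networks $1,\dots,i$ then has the level-$i$ groups as its components.

Use fast switching with $\upsilon(i)\propto\varepsilon^{i-1}$. As $\varepsilon\to0$, the chain of flips converges to one that always uses the lowest-numbered network with an edge between different types. The sums in Equation 6 converge, since their terms are bounded and the law of the number of terms is fixed. It suffices to evaluate the limiting chain.

Let $Z_i$ be one plus the expected number of flips on networks above $i$. The initial mutation, and each of these flips, leaves exactly one mixed level-$i$ group, containing a single deviant. That group becomes uniform after $M_i-1$ flips on average, all on networks $1,\dots,i$. Therefore

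$$N-1=Z_i(M_i-1)+Z_i-1,$$

so $Z_i=N/M_i$. Network $i\geqslant2$ thus carries $N(1/M_{i-1}-1/M_i)$ flips on average. Network $1$ contributes $N/M_1$ times the values in Equation 8, with $M=M_1$.

Before a flip on network $i\geqslant2$, the vector $x$ is constant on level-$(i-1)$ groups. If $m$ matching edges join different types, then $\mathcal E(x)=m/d_i$ and $\|Ax\|^2=2m/d_i^2$. Hence $\mathrm{Gap}\leqslant2n\mathcal E$ and $\mathrm{Cost}\geqslant n(d_i-1)\mathcal E$, which give $\mathrm{Ben}\geqslant n(d_i-3)\mathcal E$. Summing over flips yields

$$\left(\frac bc\right)^*_{\mathcal D}-1\leqslant\frac{k-n+1+2n/M_1}{n-1-n(k+3)/M_1+n\sum_{i=2}^Ld_i\left(1/M_{i-1}-1/M_i\right)}\tag{9}$$

whenever the denominator is positive. Taking $M_{i-1}=d_i$ and $N\to\infty$ proves (i).

For (ii), first suppose $\Lambda\geqslant28$. Retain $k$ and one degree from each interval $(2^{j-1},2^j]$ that meets $\mathcal D\setminus\{k\}$, for a total of $L'$ degrees. The terms $1-d_{i-1}/d_i$ with $d_i$ in one such interval sum to at most $1+\ln2$. Thus $L'\geqslant\Lambda/2\geqslant14$.

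Apply Equation 9 to the retained degrees, with $M_{i-1}$ the least power of two that is at least $d_i$, and with $N=2M_{L'-1}$. Each term of the sum is at least $1/4$, and $M_1\geqslant\max\{4,k+1\}$. The denominator is therefore at least $(L'-7)/4\geqslant\Lambda/16$, and the numerator is at most $5k/4$. This gives the bound $20k/\Lambda$.

If $\Lambda<28$, then under death-birth updating large static networks give $(b/c)^*_{\mathcal D}\leqslant k\leqslant1+28k/\Lambda$. ∎

### 4.3 Switching among ring lattices

*Proof of Proposition 3.* At frequency $\theta\in(2\pi/N)\mathbb Z$, the matrix $P$ of range $r$ has eigenvalue $\lambda_r=r^{-1}\sum_{s=1}^r\cos s\theta$. Under fast switching, Equation 7 holds with $A$ replaced by its average, whose eigenvalue is $\bar a=\sum_r\upsilon(r)(1-\lambda_r)$.

The matrix $X$ is circulant. At a nonzero frequency, its eigenvalue starts at $1/N$ and tends to zero. Since $\int f_i\,dt=(N-1)/N$, that eigenvalue has time integral $1/(2\bar a)$. Therefore $\mathcal C=\sum_{\theta\ne0}\Psi_n$ and $\mathcal B=\sum_{\theta\neq0}(\Psi_{n+1}-\Psi_1)$, where

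$$\Psi_j(\theta)=\frac{\sum_r r^{-\alpha}(1-\lambda_r^j)}{\sum_r r^{-1-\alpha}(1-\lambda_r)}\in[0,\,jr_1].$$

As $N\to\infty$, the normalized sums over $\theta$ become integrals over $(0,\pi)$.

Now let $\theta\to0$ and $r_1\theta\to\infty$. We have $1-\lambda_r\leqslant\min\{2,r^2\theta^2\}$, and $\lambda_r\to(\sin z)/z$ when $r\theta\to z$. Dominated convergence gives $\theta\Psi_j\to g_j/g$, where

$$g_j=\int_0^\infty z^{-\alpha}\left(1-\frac{\sin^jz}{z^j}\right)dz,\qquad g=\int_0^\infty z^{-1-\alpha}\left(1-\frac{\sin z}{z}\right)dz.$$

For any fixed $M$, the ranges $\theta\leqslant M/r_1$ and $\theta\geqslant1/M$ contribute amounts bounded in $r_1$. Hence $\int_0^\pi\Psi_j\,d\theta\sim(g_j/g)\ln r_1$.

Let $S_j$ be a sum of $j$ independent uniform variables on $[-1,1]$. Since $(\sin z/z)^j=\mathbb E\cos zS_j$, scaling shows that $g_j$ is a constant multiple of $m_j=\mathbb E|S_j|^{\alpha-1}$. Direct integration gives

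$$m_1=\frac1\alpha,\qquad m_2=\frac{2^\alpha}{\alpha(\alpha+1)},\qquad m_3=\frac{3^{\alpha+2}-3}{4\alpha(\alpha+1)(\alpha+2)}.$$

The limiting threshold is $m_n/(m_{n+1}-m_1)$, which is Equation 4. ∎

# Supplementary Information

## SI.1 A lower bound for arbitrary transitions

Fix a path of networks. A *pulse* is a solution of $\dot v=-Av$ that starts, at any time, from the indicator vector of a node $a$. We measure time from its start. A pulse remains a probability vector, so

$$v_a\geqslant e^{-t},\qquad 0\leqslant(P^jv)_i\leqslant1/d\quad(j\geqslant1).\tag{SI.1}$$

By variation of constants in Equation 7, $X$ is a nonnegative superposition of the matrices $vv^{\mathsf T}$. The weights are $1/N$ for pulses starting at time zero and $f_a(s)\,ds$ for those starting at time $s$. Consequently, if

$$\int\mathrm{Ben}(v)\,dt\leqslant\mu\int\mathrm{Gap}(v)\,dt$$

for every pulse, then $\mathcal B\leqslant\mu(\mathcal C-\mathcal B)$, and so $(b/c)^*\geqslant1+1/\mu$. Equation 5 and the finiteness of $\mathcal C$ justify exchanging the integrals.

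**Lemma 1.** Every pulse satisfies $\int\mathrm{Gap}(v)\,dt\geqslant\kappa/2$.

*Proof.* Let $S=I$ if $n=1$, and $S=I+P$ if $n=2$. This matrix is positive semidefinite with unit diagonal. The Cauchy–Schwarz inequality and Equation SI.1 give

$$\mathrm{Gap}(v)=d\langle Av,SAv\rangle\geqslant d\,(SAv)_a^2=d\,(v-P^nv)_a^2\geqslant k\,(e^{-t}-1/k)_+^2.$$

The right side integrates to $\kappa/2$. ∎

This integral also shows that $\kappa/k$ increases with $k$. Its value at $k=2$ exceeds $1/11$.

For $z>0$, let $D(z)$ be the largest $d\in\mathcal D$ with $dz\leqslant1$, or zero if there is none. Then $\int_0^\infty D(z)\,dz=\Lambda$.

**Lemma 2.** Every pulse satisfies $\int\mathrm{Ben}(v)\,dt\leqslant n(n+1)\Lambda/2$.

*Proof.* The flux through level $z>0$ is

$$J(z)=\sum_{i:\,v_i>z}(Av)_i=\sum_{v_i>z\geqslant v_j}p_{ij}(v_i-v_j)\geqslant0.$$

It is the rate of decrease of $\sum_i(v_i-z)_+$, so $\int J(z)\,dt\leqslant1$. Put $z_0=(n+1)/(2d)$ and $\psi=\min\{v,z_0\}$, taken entrywise. We claim that

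$$\mathrm{Ben}(v)\leqslant nd\,\langle\psi,Av\rangle=nd\int_0^{z_0}J(z)\,dz.\tag{SI.2}$$

For $n=1$, we have $Pv\leqslant z_0$. Therefore $(\psi-Pv)_i(v-Pv)_i\geqslant0$ for every $i$, which is enough.

For $n=2$, put $h=v-\psi$, $w=Av$ and $S=2I+P$. The matrix $S$ is positive definite, and $Sw=2v-(P+P^2)v$. Hence

$$\begin{aligned}2\langle\psi,w\rangle-\mathrm{Ben}(v)/d&=\langle w,Sw\rangle-2\langle h,w\rangle\\&\geqslant2\langle h,Sw\rangle-\langle h,Sh\rangle-2\langle h,w\rangle\\&=\langle h,\ 2\psi-2P^2v-Ph\rangle.\end{aligned}$$

Wherever $h_i>0$, we have $2\psi_i=3/d\geqslant(2P^2v+Ph)_i$. This proves Equation SI.2.

Finally, $d\leqslant D(2z/(n+1))$ whenever $z\leqslant z_0$. Integrating over time gives

$$\int\mathrm{Ben}(v)\,dt\leqslant n\int_0^\infty D\!\left(\frac{2z}{n+1}\right)dz=\frac{n(n+1)}2\Lambda.\qquad∎$$

**Lemma 3.** For every $\varepsilon>0$, every pulse satisfies

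$$\int\mathrm{Ben}(v)\,dt\leqslant\frac n2(1+\varepsilon)^2\Lambda+\frac n{\varepsilon^2}\int\mathrm{Gap}(v)\,dt.$$

*Proof.* Let $V=\|v\|^2$, which is nonincreasing. Equation 5 gives $\mathrm{Ben}\leqslant-\frac n2d\,\dot V$. At times when $d\cdot V\leqslant(1+\varepsilon)^2$, we have $d\leqslant D(V/(1+\varepsilon)^2)$. These times contribute at most $\frac n2(1+\varepsilon)^2\Lambda$.

At all other times, Equation SI.1 gives $\mathrm{Ben}\leqslant d\langle Pv,v\rangle\leqslant1$ and $\|P^nv\|^2\leqslant1/d$. Thus

$$\mathrm{Gap}\geqslant\frac dn\|v-P^nv\|^2\geqslant\frac{\varepsilon^2}{n}\geqslant\frac{\varepsilon^2}{n}\,\mathrm{Ben}.\qquad∎$$

*Proof of Proposition 1.* Lemmas 1 and 2 allow $\mu=n(n+1)\Lambda/\kappa$. With $\varepsilon=(\kappa/\Lambda)^{1/3}$, Lemmas 1 and 3 allow

$$\mu=\frac{n\Lambda}{\kappa}\left[(1+\varepsilon)^2+\varepsilon\right]\leqslant\frac{n\Lambda}{\kappa}(1+\varepsilon)^3.$$

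Together these give Equation 2. ∎

**Remark 1.** Averaging payoffs divides all three forms by $d$. The proofs of Lemmas 1 and 2 then give $\int\mathrm{Gap}\,dt\geqslant\kappa/(2k)$ and $\int\mathrm{Ben}\,dt\leqslant n(n+1)/(2k)$. In that case, $(b/c)^*\geqslant1+\kappa/(n(n+1))$ for every $\mathcal D$.

## SI.2 An entropy bound at constant degree

We now prove Proposition 4(i). The argument tracks a truncated geometric mean of the eigenvalues of $X$, which plays the role of an exponentiated entropy.

Write $\langle Y\rangle=\operatorname{tr}Y/N$ and $\eta=1/k$, and multiply $X$ by $N$. Then $X_0=I$, and at all times $X$ is positive definite with $\langle X\rangle=1$. Homogeneity makes $f_i$ independent of $i$, so

$$\dot X=-AX-XA+2TI,\qquad T=\langle AX\rangle.\tag{SI.3}$$

Under birth-death updating, the expected values of Cost and Ben are $kT$ and $k\langle(A-A^2)X\rangle$.

For $s>0$, put $y=\min\{s,k\}$ and define

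$$\varphi(s)=1+\ln(1+\eta)+\ln y-\eta y,\qquad \Phi(X)=\max_{\theta>0}\ \theta\,\langle\varphi(X/\theta)\rangle.$$

The function $\varphi$ is concave and continuously differentiable, with

$$\varphi'(s)=1/y-\eta,\qquad s\varphi'(s)=1-\eta y,\qquad \varphi(s)-s\varphi'(s)=\ln(1+\eta)+\ln y.$$

The maximizer is therefore the unique $\theta$ satisfying $\langle\ln\min\{X/\theta,k\}\rangle=-\ln(1+\eta)$. The envelope theorem gives $\dot\Phi=\langle\varphi'(X/\theta)\dot X\rangle$. Jensen's inequality gives $\Phi(X_t)\leqslant\Phi(X_0)$.

**Lemma 4.** If $\zeta=(2+\ln k)/k<1$, then

$$\langle(A-A^2)X\rangle\leqslant\frac12\dot\Phi+\frac{\eta\zeta}{1-\zeta}\,T.$$

*Proof.* We use the device from the standard proof of Klein's trace inequality. Take orthonormal eigenbases of $A$ and $X/\theta$. Choose one vector from each, with probability equal to their squared inner product divided by $N$, and let $a$ and $s$ be their eigenvalues. Then $\langle g(A)h(X/\theta)\rangle=\mathbb E[g(a)h(s)]$ for all functions $g$ and $h$. In particular,

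$$a\geqslant0,\qquad\mathbb Ea=1,\qquad\mathbb E(a-1)^2=\eta,\qquad\mathbb E\ln y=-\ln(1+\eta).$$

Jensen's inequality gives $\gamma:=\mathbb E[1/y]-1\geqslant\eta$. By Equation SI.3 and $s\geqslant y$,

$$\begin{aligned}W:=\frac{\langle(A-A^2)X\rangle-\frac12\dot\Phi}{\theta}&=1-\mathbb E[a^2s]-(\gamma-\eta)\mathbb E[as]-\eta\,\mathbb E[ay]\\&\leqslant1-\mathbb E[a^2y]-\gamma\,\mathbb E[ay].\end{aligned}$$

We bound the last two expectations in two ways. First, Hölder's inequality gives $(\mathbb E\sqrt a)^2\geqslant1/\mathbb Ea^2\geqslant1-\eta$. Cauchy–Schwarz then gives $\mathbb E[a^2y]\geqslant1/(1+\gamma)$ and $\mathbb E[ay]\geqslant(1-\eta)/(1+\gamma)$. Hence $W\leqslant\eta\gamma/(1+\gamma)$.

Second, for $j=1,2$,

$$a^jy-\ln y\geqslant1+j(a-1)-(1+\ln k)(a-1)^2.\tag{SI.4}$$

For $a\geqslant1$, this follows from $a^jy-\ln y\geqslant1+j\ln a$. For $a=1-p$ with $0<p<1$, use $\ln y\leqslant(1-p^2)\ln y+p^2\ln k$ and minimize over $y$. The left side is then at least

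$$(1-p^2)\left(1-\ln\frac{1-p^2}{(1-p)^j}\right)-p^2\ln k.$$

This suffices, because $\ln(1+p)\leqslant p$ and $(1-p^2)\ln\frac{1+p}{1-p}\leqslant2p$. The case $a=0$ follows by continuity.

Averaging Equation SI.4 gives $\mathbb E[a^jy]\geqslant1-\zeta$. Thus $W\leqslant1-(1+\gamma)(1-\zeta)$, which is nonpositive if $\gamma/(1+\gamma)\geqslant\zeta$. Otherwise, the first bound gives $W\leqslant\eta\zeta$. The lemma follows because $T/\theta=\mathbb E[as]\geqslant1-\zeta$. ∎

For $k\geqslant4$ we have $\zeta<1$. Integrating Lemma 4 and averaging over network paths gives $\mathcal B\leqslant\frac{\eta\zeta}{1-\zeta}\,\mathcal C$, which is Proposition 4(i).

## SI.3 A cycle of networks with constant degree

We now prove Proposition 4(ii). The construction borrows the idea of a stochastic heat engine [14]. It couples two halves of a group while the group is uniform, and it separates them gradually while the group is mixed.

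**The networks.** Put $m=k+1$ and $\ell=\ln k$. The node set is $\mathbb Z_m\times\mathbb Z_2\times\Gamma$, where $\Gamma$ is a large power of $\mathbb Z_2$. An *island* consists of all nodes with a given last coordinate. For $g\in\Gamma\setminus\{0\}$, let $H_g(j,j')$ be the Cayley graph with one generator for each nonzero $s\in\mathbb Z_m$:

$$(s,1,0)\ \text{ if }|s|\leqslant j,\qquad(s,0,g)\ \text{ if }j<|s|\leqslant j+j',\qquad(s,0,0)\ \text{ otherwise}.$$

Here $|s|$ is the cyclic distance from zero. These networks are $k$-regular and translation invariant. For $j\geqslant2$, the components of $H(j):=H_g(j,0)$ are the islands.

Set $j'=\lceil\sqrt\ell\,\rceil$ and $j_i=\lfloor k\ell^{-4}e^{-i/\ell}\rfloor$. Let $r\sim\ell^2$ be the last index with $j_r\geqslant\ell^4$. The population rests on $H(j_r)$ between cycles, each of which has three steps:

1. Draw $g$ uniformly, and use $H_g(j_0,j')$ for time $k\ell^{-1/4}$.
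2. Use $H(j_0),\dots,H(j_{r-1})$ in turn, each for time $k\ell^{-3}$.
3. Return to rest.

**One cycle.** Start with uniform islands, and let the final rest last forever. The choice of $g$ pairs the islands, and pairs of the same type contribute nothing. Consider a pair of opposite types, coded as $\pm1$. This coding multiplies Cost and Ben by the same factor.

Equation SI.3 holds on these $4m$ nodes, with $\operatorname{tr}X=4m$ and $T\leqslant2$. All the matrices are diagonal in the characters $\chi$ of $\mathbb Z_m\times\mathbb Z_2\times\{0,g\}$. If $\lambda_\chi$ denotes the eigenvalue of $P$, then

$$\dot X_\chi=2T-2(1-\lambda_\chi)X_\chi.\tag{SI.5}$$

Let $w(P)=P$ for birth-death updating, and $w(P)=(I+P)(P-I/k)$ for death-birth updating. In both cases $\operatorname{tr}w(P)=0$. Between switches, $\operatorname{tr}[w(P)X]$ therefore has derivative $-2\operatorname{tr}[w(P)AX]$. It equals $4m\,w(1)$ at both ends of the cycle, so

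$$\int\operatorname{tr}[w(P)AX]\,dt=\frac12\sum_{\text{switches}}\sum_\chi\Delta w(\lambda_\chi)\,(X_\chi-\theta).\tag{SI.6}$$

Here $\Delta$ denotes the change at a switch. Any $\theta$ may be subtracted, because $\sum_\chi\Delta w(\lambda_\chi)=0$. We take the solution of $\dot\theta=2T-2\theta$ with $\theta(0)=0$, which stays in $[0,2]$.

*Characters that are nontrivial on $\mathbb Z_m$.* These have $|\lambda_\chi|\leqslant(1+4j_0+4j')/k=o(1)$ and $X_\chi(0)=0$, so $X_\chi\leqslant4$ for large $k$. Moreover,

$$\frac{d}{dt}(X_\chi-\theta)=-2(X_\chi-\theta)+2\lambda_\chi X_\chi.$$

Since $\operatorname{tr}P^2=4m/k$, the vector $(X_\chi-\theta)$ over these characters has Euclidean norm $O(1)$. Each switch alters $O(j_0)$ generators, so $\operatorname{tr}[(\Delta P)^2]=O(\ell^{-4})$. By Cauchy–Schwarz, these characters contribute $O(\ell^{-2})$ per switch, and $O(1)$ in total.

*The four remaining characters.* Label them by their signs on $\mathbb Z_2$ and on $g$. A negative first sign adds $4j/k$ to $1-\lambda_\chi$, where $j$ is the current parameter. A negative second sign adds $4j'/k$ during step 1 only. The terms involving $\theta$ total $o(1)$.

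Initially $X_{+-}=4m$ and all other $X_\chi$ vanish. The switches into and out of step 1 therefore contribute $O(j')=o(\ell)$.

Step 1 damps the initial value of $X_{+-}$ by a factor of at most $e^{-8\ell^{1/4}}$. Steps 1 and 2 last $o(k)$ in total, and $\dot X_\chi\leqslant4$. Throughout step 2, all four values are thus $o(k)$. The other characters then carry almost all of $\operatorname{tr}X$, so $T=1+o(1)$.

On $H(j_i)$, the values $X_{-+}$ and $X_{--}$ relax at rate $8j_i/k$. Their starting values are damped by a factor of at most $e^{-8\ell}$, so both end at $(1+o(1))k/(4j_i)$. The next switch raises their eigenvalues by $4(j_i-j_{i+1})/k$. Since $w'(\lambda)=2n-1+o(1)$ at these eigenvalues, each contributes

$$(2n-1+o(1))\left(1-\frac{j_{i+1}}{j_i}\right)=\frac{2n-1+o(1)}{\ell}$$

to the inner sum, uniformly in $i$. There are $r\sim\ell^2$ such switches, so Equation SI.6 equals $(2n-1+o(1))\ell$.

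*The cost.* After step 1, both $X_{++}$ and $X_{+-}$ start at $o(k)$ and grow at rate $2T$. Their sum tends to $4m$. Hence $\int T\,dt\sim k$ and $\int\operatorname{tr}[AX]\,dt\sim4k^2$. Since $I-P^2=A+PA$, the case $n=1$ above also gives $\int\operatorname{tr}[(I-P^2)X]\,dt\sim4k^2$.

Finally, $w(P)A=\left(P-\frac{n-1}kI\right)(I-P^n)$. The contributions of one discordant pair over one cycle therefore satisfy

$$\frac{\mathcal B_{\rm cyc}}{\mathcal C_{\rm cyc}}=\frac{n-1}{k}+(2n-1+o(1))\,\frac{\ln k}{4k^2}.\tag{SI.7}$$

**The full population.** Fix $k$. Replace each duration in steps 1 and 2 by a sum of many short exponential stages, which makes the schedule a finite Markov chain. The two cycle contributions are bounded, continuous functions of the durations, so the error can be made arbitrarily small.

Next let the rate of leaving rest tend to zero. In the limit, the mutant arises at rest, and all islands become uniform before each cycle. Equation 6 justifies this limit, as in Section 4.2. We obtain

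$$\mathcal B=\mathcal B_0+Z\mathcal B_{\rm cyc},\qquad\mathcal C=\mathcal C_0+Z\mathcal C_{\rm cyc}.$$

Here $\mathcal B_0$ and $\mathcal C_0$ come from the initial rest and do not depend on $N$. The factor $Z$ is the expected number of discordant pairs, summed over cycles.

The initial rest and each discordant pair produce a bounded expected number of flips, whereas the total is $N-1$. Hence $Z\to\infty$ as $|\Gamma|\to\infty$, and $\mathcal B/\mathcal C$ approaches the ratio in Equation SI.7. Taking reciprocals proves Proposition 4(ii). ∎
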